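# The Optimal Constant in Anytime-Valid Testing of Arbitrary I.I.D. Nulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A level-$\alpha$ power-one test of a composite i.i.d. null needs at least $\log(1/\alpha)/\mathrm{KL}_{\inf}$ observations on average. This bound is asymptotically sharp for weakly compact nulls. For other nulls it can be loose, and the true constant has been described through a limit of $n$-sample games.

We identify this constant for every null on every measurable space. It is the lower semicontinuous envelope of $\mathrm{KL}_{\inf}$ in the topology generated by expectations of bounded U-statistics. It is also the minimum of the one-sample relative entropy over a closure of the null. Hence the classical bound is sharp at an alternative if and only if $\mathrm{KL}_{\inf}$ is lower semicontinuous there in this topology. The proof rests on a Sanov inequality whose constants depend on neither the alphabet nor the null law.

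We then evaluate the constant in two settings without compactness. For every convex null, it is the Donsker–Varadhan max–min value. For every o-minimal generative model whose latent variable has a density, such as a fixed neural architecture with unbounded weights, it is the total variation envelope of $\mathrm{KL}_{\inf}$. In the latter case, one simulation-based test attains it against all alternatives at once. We make no claim of computational efficiency.

## 1 Introduction

Let $X_1,X_2,\ldots$ be i.i.d. observations in a measurable space $(\mathcal X,\mathcal B)$, and let $\mathcal P_0$ be a nonempty set of probability measures on it. A *level-$\alpha$ test* is a stopping time $\tau\ge1$ with $\mathbb P_Q(\tau<\infty)\le\alpha$ for all $Q\in\mathcal P_0$. It may use randomness independent of the data. Write $A=\log(1/\alpha)$. Data processing gives, for every alternative $P$,

$$\mathbb E_P[\tau]\ \ge\ \frac{A}{\gamma^*(P)},\qquad \gamma^*(P)=\inf_{Q\in\mathcal P_0}\mathrm{KL}(P\|Q).\tag{1}$$

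Shekhar (2025) constructed tests that match (1) as $\alpha\downarrow0$ for compact convex nulls, under learnability conditions when the alphabet is infinite. That paper also proposed a heuristic for nulls described by generative models.

Some hypothesis is needed for (1) to be sharp. Let $\mathcal P_0$ consist of the uniform laws on $[0,\theta]$ with $\theta<1$, and let $P$ be uniform on $[0,1]$. Then $\gamma^*(P)=\infty$, yet no test has power above $\alpha$. We determine exactly when (1) is sharp, and what replaces $\gamma^*$ otherwise.

Section 1.1 defines the new constant, and Section 1.2 compares our results with earlier work. Section 2 treats arbitrary nulls. Section 3 evaluates the constant for convex and generative nulls, and Section 4 concludes. Background facts and the longer proofs are in the appendices.

### 1.1 Preliminaries

We write $\nu f=\int f\,d\nu$ and use the conventions $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0$. For a sub-probability measure $\nu$, set $\mathrm{KL}(P\|\nu)=P\log(dP/d\nu)$ if $P\ll\nu$, and $\infty$ otherwise.

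A *kernel* of degree $k$ is a measurable map $h:\mathcal X^k\to[0,1]$. Put $h(\nu)=\int h\,d\nu^{\otimes k}$. For $n\ge k$, the U-statistic $U_n(h)$ is the average of $h(X_{i_1},\ldots,X_{i_k})$ over all tuples of distinct indices in $\{1,\ldots,n\}$. For a finite set $H$ of kernels, $H(\nu)$ and $U_n(H)$ are the corresponding vectors, and $|\cdot|$ is the maximum norm.

**Definition 1.1 (Polynomial topology).** The polynomial topology on sub-probability measures is the coarsest topology in which $\nu\mapsto h(\nu)$ is continuous for every kernel $h$.

**Definition 1.2 (Envelope of $\mathrm{KL}_{\inf}$).** For a family $\mathcal H$ of kernels and a nonempty class $\mathcal P_1$ of alternatives, let

$$\Gamma_{\mathcal H}(\mathcal P_1)=\sup_{H\subset\mathcal H\text{ finite},\ \varepsilon>0}\ \inf\bigl\{\gamma^*(R):\ |H(R)-H(P)|\le\varepsilon\text{ for some }P\in\mathcal P_1\bigr\},$$

where $R$ ranges over probability measures. We write $\Gamma$ when $\mathcal H$ contains all kernels, and we write $P$ for $\{P\}$.

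Thus $P\mapsto\Gamma(P)$ is the lower semicontinuous envelope of $\gamma^*$ in the polynomial topology. In particular $\Gamma_{\mathcal H}(P)\le\Gamma(P)\le\gamma^*(P)$.

### 1.2 Related Work and Overview of Results

The bound (1) is stated for general nulls by Agrawal, Ram and Ramdas (2025). Ram and Ramdas (2026a) showed that the best growth rate of an e-process is

$$d_\star(P)=\lim_{n\to\infty}\frac1n\sup_{E_n}\mathbb E_P[\log E_n],\tag{2}$$

where $E_n$ ranges over all $n$-sample e-variables for the null. Ramdas (2026) and Degenne and Serré (2026) proved that $d_\star$ is also the optimal constant for expected stopping times. Both papers characterize the classes of alternatives on which one procedure attains it. Degenne and Serré give an analogous block formula for adaptive sampling.

Several sufficient conditions for $d_\star=\gamma^*$ are known. Weak lower semicontinuity of $\gamma^*$ is sufficient but not necessary (Ram and Ramdas, 2026a,b). Degenne and Serré give a semicontinuity condition that needs no topology on $\mathcal X$, and they treat nulls defined by finitely many constraints. They also use closures of the null that contain sub-probability measures, as does the effective null of Larsson, Ramdas and Ruf (2025).

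To our knowledge, arbitrary nulls had neither a necessary and sufficient condition on $\gamma^*$ for this equality, nor a formula for $d_\star$ as a one-sample divergence.

Several of our tools come from other areas:

- The polynomial topology goes back to the study of consistency by Le Cam and Schwartz (1960).
- Large deviations of U-statistics under a fixed law are known (Eichelsbacher and Schmock, 2002). We need a bound that is uniform over the null.
- Our proof of that bound combines the conditioning method of Csiszár (1984) with correlation rounding (Raghavendra and Tan, 2012). Related arguments give de Finetti theorems (Brandão and Harrow, 2013) and mean-field approximations (Jain, Koehler and Risteski, 2019).
- The averaging argument for convex nulls is adapted from Davie and Gamelin (1989).

**Overview of the results.** Theorem 2.3 shows that $\Gamma$ is the optimal constant for an arbitrary null, both at a single alternative and in the worst case over any class. Theorem 2.5 writes $\Gamma(P)$ as the divergence to one least favorable measure, which removes the limit from (2). Theorem 3.1 shows that the Donsker–Varadhan (DV) formula used by Shekhar (2025) gives the optimal constant for every convex null. Theorem 3.4 gives a valid and optimal version of that paper's generative heuristic, for o-minimal generators.

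## 2 Arbitrary Null Classes

This section makes no assumption on $\mathcal X$ or $\mathcal P_0$. Its main tool is the following finite-sample inequality, proved in Appendix B.

**Proposition 2.1 (Uniform Sanov inequality).** Let $H$ be a finite set of kernels of degree at most $k$. Let $v\in\mathbb R^H$, $\varepsilon\in(0,1]$ and $r\in[0,\infty]$. Suppose that the probability measure $Q$ satisfies $\mathrm{KL}(R\|Q)\ge r$ whenever $|H(R)-v|\le2\varepsilon$. Then, for every positive multiple $m$ of $k$ with $m\le\varepsilon n/(2k)$,

$$\mathbb P_Q\bigl(|U_n(H)-v|\le\varepsilon\bigr)\le\exp\left(-\frac{n-m}{1/r+2k^2/(m\varepsilon^2)}\right).\tag{3}$$

For finite $r$, the choice $m=k\lceil\sqrt n\rceil$ gives the bound $\exp(-nr+O(\sqrt n))$. The implied constant depends only on $k$, $\varepsilon$ and $r$.

**Construction of the test.** We turn (3) into e-variables and add them up. Put $c_i=1/(i(i+1))$, so that $\sum_{i\ge1}c_i=1$.

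**Definition 2.2.** Let $\mathcal H$ be a nonempty countable family of kernels. Enumerate the triples $(H_i,v_i,\varepsilon_i)$ with $H_i\subset\mathcal H$ finite and nonempty, $v_i\in\mathbb Q^{H_i}$ and $\varepsilon_i\in\mathbb Q\cap(0,1]$. Set

$$r_i=\inf\{\gamma^*(R):|H_i(R)-v_i|\le2\varepsilon_i\}.$$

Let $e^{-L_{i,n}}$ be the best bound that (3) gives for this triple with $r=r_i$. Define

$$W_n=\sum_{t\le n}\sum_{i\le t}c_tc_i\,e^{L_{i,t}}\,\mathbf 1\{|U_t(H_i)-v_i|\le\varepsilon_i\},\qquad \tau_\alpha=\inf\{n:W_n\ge1/\alpha\}.$$

Terms for which no $m$ is admissible in (3) are omitted.

The process $W$ is nondecreasing, and $\mathbb E_Q[\sup_nW_n]\le1$ for all $Q\in\mathcal P_0$. It is therefore an e-process, and $\tau_\alpha$ has level $\alpha$.

**Theorem 2.3.** Let $\mathcal P_0$ be any i.i.d. null.

(a) For every level-$\alpha$ test $\tau$ there is a countable family $\mathcal H$ such that, for every nonempty $\mathcal P_1$,

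$$\sup_{P\in\mathcal P_1}\mathbb E_P[\tau]\ \ge\ \frac{A}{\Gamma_{\mathcal H}(\mathcal P_1)}\ \ge\ \frac A{\Gamma(\mathcal P_1)}.$$

(b) For every countable $\mathcal H$, the tests of Definition 2.2 satisfy, for every nonempty $\mathcal P_1$,

$$\limsup_{\alpha\downarrow0}\ \sup_{P\in\mathcal P_1}\frac{\mathbb E_P[\tau_\alpha]}{A}\le\frac1{\Gamma_{\mathcal H}(\mathcal P_1)}.$$

(c) Consequently, with the infimum taken over level-$\alpha$ tests,

$$\lim_{\alpha\downarrow0}\ \inf_\tau\ \sup_{P\in\mathcal P_1}\frac{\mathbb E_P[\tau]}{A}=\frac1{\Gamma(\mathcal P_1)}.$$

The proof is in Appendix C. Since $d_\star(P)$ is known to be the same optimal constant, part (c) shows that $d_\star(P)=\Gamma(P)$.

**Corollary 2.4.** The bound (1) is asymptotically sharp at $P$ if and only if $\gamma^*$ is lower semicontinuous at $P$ in the polynomial topology.

A single family of tests satisfies $\mathbb E_P[\tau_\alpha]/A\to1/\gamma^*(P)$ for every $P\in\mathcal P_1$ if and only if some countable $\mathcal H$ has $\Gamma_{\mathcal H}(P)=\gamma^*(P)$ for every $P\in\mathcal P_1$. In that case Definition 2.2 provides such a family.

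*Proof.* The first claim is part (c). In the second, sufficiency follows from (b) and (1). For necessity, take the union of the families given by (a) for $\alpha=1/2,1/3,\ldots$ ∎

The second claim is a counterpart, in terms of $\mathrm{KL}_{\inf}$, of the countability criterion of Ramdas (2026).

We next show that (1) becomes sharp once the null is closed. Let $\overline{\mathcal P}_0$ be the polynomial closure of the set of measures $\nu$ with $0\le\nu\le Q$ for some $Q\in\mathcal P_0$. This set does not depend on the alternative, and its definition involves no rates or divergences.

**Theorem 2.5.** For every null $\mathcal P_0$ and every $P$,

$$\Gamma(P)=\min_{\nu\in\overline{\mathcal P}_0}\mathrm{KL}(P\|\nu).$$

Thus, to first order, every composite i.i.d. null is exactly as hard to reject as one least favorable sub-probability measure. The proof is in Appendix D.

The same closure repairs the formula of Chernoff (1959) for adaptive sampling. Suppose that there are $K$ independent i.i.d. sources and that the test chooses one at each step. Let the null be any nonempty set $\Lambda$ of $K$-tuples of laws. Identify a tuple $\lambda$ with the measure $K^{-1}\sum_a\delta_a\otimes\lambda_a$, and define the closure $\overline\Lambda$ as above.

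**Corollary 2.6.** For every alternative $\mu=(\mu_1,\ldots,\mu_K)$, the infimum of $\mathbb E_\mu[\tau]/A$ over adaptive level-$\alpha$ tests converges to $1/D$ as $\alpha\downarrow0$, where

$$D=\sup_{w}\ \inf_{\nu\in\overline\Lambda}\ \sum_{a=1}^Kw_a\,\mathrm{KL}(\mu_a\|\nu_a)$$

and $w$ ranges over probability vectors.

This is also proved in Appendix D. The next two remarks show that two features of Theorem 2.3 cannot be removed.

**Remark 2.7 (No fixed degree suffices).** Fix $k$, and let $P$ be uniform on $[0,1)$. For $u\in[0,1)^{2k}$, put $x_i=\sum_{l=0}^{2k-1}u_l\,i^l \bmod 1$. Let $\mathcal P_0$ consist of the empirical measures $Q_{u,m}$ of $(x_1,\ldots,x_m)$, over all $u$ and $m$.

If $u$ is uniform, any $2k$ of the $x_i$ are independent and uniform, because the Vandermonde matrix is a nonsingular integer matrix. For a kernel $h$ of degree at most $k$, the variable $h(Q_{u,m})$ therefore has mean $h(P)+O(1/m)$ and variance $O(1/m)$. So $\Gamma_{\mathcal H}(P)=0$ when $\mathcal H$ is the family of all such kernels.

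However, any $2k+1$ null observations satisfy a nontrivial integer linear relation modulo one. Under $P$ this event has probability zero. A test can thus reject at time $2k+1$ with no type-I error, and $\Gamma(P)=\infty$.

**Remark 2.8 (One test need not serve all alternatives).** Let $\mathcal P_0$ be the set of laws on $[0,1]$ that have a density. For $\sigma\in\{-1,1\}^{\mathbb N}$, let $P_\sigma$ have independent binary digits with means $1/2+\sigma_j/(4\sqrt j)$. By Kakutani's theorem each $P_\sigma$ is singular, so $\Gamma(P_\sigma)=\infty$.

Now draw $\sigma$ uniformly and fix $n$. The vector of $j$-th digits of $X_1,\ldots,X_n$ has $\chi^2$-divergence $O(j^{-2})$ from uniform, and these vectors are independent across $j$. Hence the average of $P_\sigma^{\otimes n}$ is a total variation limit of mixtures of null products, obtained by setting $\sigma_j=0$ for large $j$. Every level-$\alpha$ test thus has average power at most $\alpha$.

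## 3 Evaluating the Constant

### 3.1 Convex Nulls

For bounded measurable $f$, let $\psi_0(f)=\sup_{Q\in\mathcal P_0}\log Qe^f$. For weakly compact convex nulls, Sion's theorem gives $\gamma^*(P)=\sup_f\{Pf-\psi_0(f)\}$. Without compactness this identity can fail, but its right-hand side remains the optimal constant.

**Theorem 3.1.** If $\mathcal P_0$ is convex, then for every $P$,

$$\Gamma(P)=\sup_{f\text{ bounded measurable}}\{Pf-\psi_0(f)\}.$$

The proof is in Appendix E. By Wald's identity, the test based on $\prod_{i\le n}e^{f(X_i)-\psi_0(f)}$ has expected stopping time at most $(A+2\|f\|_\infty)/(Pf-\psi_0(f))$, provided the denominator is positive. So, against a given alternative to a convex null, betting on one observation at a time comes arbitrarily close to the constant of the best test of any kind. The null in Remark 2.8 is convex, so this statement cannot in general be made simultaneous over all alternatives.

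### 3.2 Generative Nulls

A structure on the real field is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals. Every finite composition of arithmetic operations, comparisons, exponentials and logarithms is definable in such a structure (Wilkie, 1996). This includes any fixed network built from ReLU, sigmoid, tanh and softmax layers, viewed as a function of its weights and its input.

**Assumption 3.2.** The null is $\mathcal P_0=\{Q_\theta:\theta\in\Theta\}$, where $Q_\theta$ is the law of $G(\theta,Z)$, and:

- **(G1)** the set $\Theta\subset\mathbb R^p$ and the map $G:\Theta\times\mathbb R^s\to\mathbb R^d$ are definable in an o-minimal expansion of the real field;
- **(G2)** the latent variable $Z$ has a fixed Lebesgue density.

The set $\Theta$ may be unbounded, $G$ may be discontinuous, and the laws $Q_\theta$ may be mutually singular.

From now on, "definable" refers to the structure $(\mathbb R,<,+,\cdot,G)$ with real parameters. A *critic* is a definable function on $\mathbb R^d$ with finitely many values, all rational. There are only countably many formulas. Hence the critics fall into countably many families of the form $\{\sum_la_l\mathbf 1_{B_{l,w}}:w\in\mathbb R^u\}$, where the sum is finite, the $a_l$ are rational, and the sets $B_{l,w}$ are definable uniformly in $w$.

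Let $\mathcal F_j$ be the union of the first $j$ families. It is uniformly bounded. By Fact A.3(ii) and Sauer's lemma, there is a number $v_j$ such that $\mathcal F_j$ has at most $(N+1)^{v_j}$ restrictions to any $N$ points.

**Definition 3.3 (Pooled DV e-process).** Simulate i.i.d. copies $Z_1,Z_2,\ldots$ of $Z$. At time $n$, put $N_n=n+n^2$ and form the pooled sample

$$Y^\theta=\bigl(X_1,\ldots,X_n,\ G(\theta,Z_1),\ldots,G(\theta,Z_{n^2})\bigr).$$

Define

$$T_{j,n}=\min_{\theta\in\Theta}\ \max_{f\in\mathcal F_j}\left\{\frac1n\sum_{i=1}^nf(X_i)-\log\left(\frac1{N_n}\sum_{i=1}^{N_n}e^{f(Y_i^\theta)}\right)\right\},$$

$$W_n=\sum_{t\le n}\sum_{j\le t}c_tc_j\,\frac{e^{tT_{j,t}}}{(N_t+1)^{v_j}},\qquad\tau_\alpha=\inf\{n:W_n\ge1/\alpha\}.$$

The expression in braces takes finitely many values, so the extrema exist. The level sets of $T_{j,n}$ are definable, so it is Borel measurable.

**Theorem 3.4.** Under Assumption 3.2, the tests of Definition 3.3 have level $\alpha$. For every Borel probability measure $P$ on $\mathbb R^d$,

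$$\lim_{\alpha\downarrow0}\frac{\mathbb E_P[\tau_\alpha]}A=\frac1{\Gamma(P)},\qquad\text{and}\qquad \Gamma(P)=\gamma_{\rm TV}(P):=\lim_{\eta\downarrow0}\ \inf_{\|R-P\|_1\le\eta}\gamma^*(R).$$

The proof is in Appendix F. Its main step replaces compactness: every sequence of null laws has a subsequence that converges in total variation outside a definable set of arbitrarily small $P$-probability.

**Remark 3.5.** Smoothness cannot replace (G1). Let $Z$ and $P$ be uniform on $[0,1]$, and let $G(\theta,z)=z+\sin(2\pi\theta z)/(4\pi\theta)$ for positive integers $\theta$. The density of $Q_\theta$ is $q(\theta x)$ for a fixed bounded, nonconstant function $q$ of period one. Thus $Q_\theta\to P$ in the polynomial topology, and $\Gamma(P)=0$. But $\|Q_\theta-P\|_1$ is a positive constant, so Pinsker's inequality gives $\gamma_{\rm TV}(P)>0$.

### 3.3 A Mixture Example

Let $\mathcal P_0$ be the set of mixtures of at most $K\ge2$ nondegenerate Gaussians on $\mathbb R^d$, with no bounds on the parameters. Assumption 3.2 holds with a semialgebraic generator.

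Earlier methods do not cover this null against all alternatives. Universal inference is powerless because the likelihood is unbounded. The DV max–min value is zero at every $P$ with a density, because the convex hull of $\mathcal P_0$ is $L^1$-dense among densities. Also, $\gamma^*$ is not weakly lower semicontinuous at point masses.

Nevertheless $\gamma_{\rm TV}=\gamma^*$, so the tests of Definition 3.3 match (1) against every alternative. To see this, suppose that $\|R_i-P\|_1\to0$ and $\mathrm{KL}(R_i\|Q_i)\le r<\infty$ with $Q_i\in\mathcal P_0$. Then $P$ has a density.

Along a subsequence, the weights of $Q_i$ converge, and each component either escapes to infinity or converges to a possibly degenerate Gaussian. Let $\nu$ be the nondegenerate part of the limit. The rest of the limit is singular to $P$. Lower semicontinuity of relative entropy on the one-point compactification therefore gives $\mathrm{KL}(P\|\nu)\le r$. Normalizing $\nu$ produces a null law and does not increase the divergence. Hence $\gamma^*(P)\le r$.

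### 3.4 Practical Aspects

The statistic $T_{j,n}$ is the value of an adversarial training objective, of the kind used in $f$-GANs (Nowozin, Cseke and Tomioka, 2016). It needs no likelihoods or exact integrals. It differs from the heuristic of Shekhar (2025) in two ways that matter for the proof. The critic responds to the generator, which avoids the need for convexity. The normalizer pools real and simulated data, as in permutation e-values, which gives finite-sample validity.

Replacing $T_{j,n}$ by a lower bound preserves validity, but an uncertified local minimum over $\theta$ need not. Definition 2.2 likewise requires the numbers $r_i$. Our optimality results concern sample size only.

## 4 Conclusion

For i.i.d. data, the $\mathrm{KL}_{\inf}$ bound is loose only when a finite-sample limit of parts of null laws lies closer to the alternative than the null itself. Adding these limits makes the bound sharp for every null, also under adaptive sampling. The resulting constant has an explicit form for convex nulls and for o-minimal generative nulls.

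Two questions remain. One is which generators admit optimal tests that are also efficient to compute. The other is which infinite-dimensional models have the subsequence property behind Theorem 3.4.

## Appendix A: Additional Background

Write $\mathrm{kl}$ for the binary relative entropy.

**Fact A.1 (Stopped data processing).** If $\sigma$ is a bounded stopping time and $B$ is an event determined by time $\sigma$, then

$$\mathbb E_R[\sigma]\,\mathrm{KL}(R\|Q)\ge\mathrm{kl}\bigl(\mathbb P_R(B),\mathbb P_Q(B)\bigr).$$

Under adaptive sampling, the left side becomes $\sum_a\mathbb E_R[N_a(\sigma)]\,\mathrm{KL}(R_a\|Q_a)$, where $N_a$ counts the draws from source $a$. This is the chain rule followed by data processing; see Kaufmann, Cappé and Garivier (2016).

**Fact A.2 (DV representation).** For a probability measure $P$ and a sub-probability measure $\nu$,

$$\mathrm{KL}(P\|\nu)=\sup_{f\text{ bounded measurable}}\{Pf-\log\nu e^f\}.$$

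**Fact A.3 (O-minimality).** The following hold in every o-minimal expansion of the real field.

(i) (van den Dries, 1998.) A definable set is a finite disjoint union of cells, each definably homeomorphic to a point or an open cube. Taking the closure preserves dimension. A definable surjection has a definable section. A definable map on an open set is $C^1$ outside a set of smaller dimension.

(ii) (Laskowski, 1992.) A definable family of sets has finite VC dimension.

(iii) (Marker and Steinhorn, 1994.) Every type over $\mathbb R$ is definable. In particular, for a definable family $(B_\theta)$, a sequence $(\theta_j)$ and an ultrafilter $\mathcal U$ on $\mathbb N$, the set $\{x:\{j:x\in B_{\theta_j}\}\in\mathcal U\}$ is definable.

(iv) (Pila and Wilkie, 2006, Section 5.) For a definable family of $s$-dimensional subsets of $(0,1)^N$ there is an integer $J$ with the following property. Each set is the union of the images of $J$ maps of class $C^2$ on $(0,1)^s$, whose partial derivatives of order at most two are bounded by one.

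## Appendix B: Proof of Proposition 2.1 (Uniform Sanov Inequality)

Adding dummy arguments and symmetrizing changes neither $H(R)$ nor $U_n(H)$. We may thus assume that all kernels are symmetric and of degree $k$.

Let $B=\{|U_n(H)-v|\le\varepsilon\}$, and write $Q^{\otimes n}(B)=e^{-L}$. We may assume that $L<\infty$ and $r>0$. The measure $\mu=Q^{\otimes n}(\cdot\mid B)$ is exchangeable and has a bounded density. All conditional laws below therefore exist as ratios of densities. Expectations are under $\mu$.

**Step 1: conditioning on a few coordinates.** For $0\le j<n$, let $R_j$ be the conditional law of $X_{j+1}$ given $X_1,\ldots,X_j$. Put $D_j=\mathbb E[\mathrm{KL}(R_j\|Q)]$. The chain rule gives $\sum_{j<n}D_j=L$.

By exchangeability and convexity of relative entropy, $D_j$ is nondecreasing in $j$. Hence

$$L\ge(n-m)D_m.\tag{4}$$

The $m/k$ increments $D_{j+k}-D_j$, for $j=0,k,\ldots,m-k$, sum to at most $D_m$. Fix such a $j$ with $D_{j+k}-D_j\le kD_m/m$.

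Write $R=R_j$. Let $S$ be the conditional law of $(X_{j+1},\ldots,X_{j+k})$ given $X_1,\ldots,X_j$. Every marginal of $S$ equals $R$, so

$$\mathrm{KL}(S\|Q^{\otimes k})=\mathrm{KL}(S\|R^{\otimes k})+k\,\mathrm{KL}(R\|Q).$$

Taking expectations and using the chain rule again gives

$$\mathbb E[\mathrm{KL}(S\|R^{\otimes k})]=\sum_{i=0}^{k-1}(D_{j+i}-D_j)\le\frac{k^2D_m}m.\tag{5}$$

**Step 2: the conditional law nearly satisfies the constraint.** Let $U'(h)$ be the U-statistic computed from the last $n-j$ coordinates. At most a fraction $kj/n$ of all tuples meet the first $j$ coordinates. Thus $|U'(h)-U_n(h)|\le kj/n\le\varepsilon/2$.

By exchangeability, $Sh=\mathbb E[U'(h)\mid X_1,\ldots,X_j]$. Since $\mu(B)=1$, it follows that $|Sh-v_h|\le3\varepsilon/2$ almost surely for all $h\in H$.

If $\mathrm{KL}(S\|R^{\otimes k})\le\varepsilon^2/2$, Pinsker's inequality gives $|Sh-h(R)|\le\varepsilon/2$ for all $h$. Then $|H(R)-v|\le2\varepsilon$, and so $\mathrm{KL}(R\|Q)\ge r$.

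**Step 3: conclusion.** Almost surely, either $\mathrm{KL}(R\|Q)\ge r$ or $\mathrm{KL}(S\|R^{\otimes k})>\varepsilon^2/2$. Markov's inequality, (5) and $D_j\le D_m$ give

$$1\le\frac{D_m}r+\frac{2k^2D_m}{m\varepsilon^2}.$$

Together with (4), this proves (3). ∎

## Appendix C: Proof of Theorem 2.3 (Arbitrary Nulls)

**Part (a).** Let $h_t(x_1,\ldots,x_t)$ be the probability, over the test's own randomness, that $\tau\le t$ on these data. Take $\mathcal H=\{h_t:t\ge1\}$, and put $h_0=0$. For every law $R$,

$$\mathbb P_R(\tau\le n)=h_n(R),\qquad\mathbb E_R[\tau\wedge n]=\sum_{t=0}^{n-1}(1-h_t(R)).$$

Let $T=\sup_{P\in\mathcal P_1}\mathbb E_P[\tau]$, which we may assume finite. Suppose that, for some $P\in\mathcal P_1$, we have $|h_t(R)-h_t(P)|\le n^{-2}$ for all $t\le n$. Then

$$\mathbb E_R[\tau\wedge n]\le T+1/n,\qquad\mathbb P_R(\tau\le n)\ge1-T/n-n^{-2}.$$

Apply Fact A.1 to each $Q\in\mathcal P_0$. For all large $n$, we obtain

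$$\gamma^*(R)\ge\frac{\mathrm{kl}(1-T/n-n^{-2},\ \alpha)}{T+1/n}.$$

The right side is therefore a lower bound on $\Gamma_{\mathcal H}(\mathcal P_1)$. It tends to $A/T$ as $n\to\infty$.

**Part (b).** Fix $0<r<\Gamma_{\mathcal H}(\mathcal P_1)$. Choose a finite nonempty $H\subset\mathcal H$ and a rational $\varepsilon\in(0,1]$ such that $\gamma^*(R)>r$ whenever $H(R)$ is within $3\varepsilon$ of $H(\mathcal P_1)$. Let $k$ be the largest degree in $H$.

Cover the bounded set $H(\mathcal P_1)$ by finitely many balls of radius $\varepsilon/2$ that meet it and have rational centers. Each center gives a triple $(H,v_i,\varepsilon)$ in Definition 2.2, with $r_i\ge r$.

For these finitely many indices $i$, we have $L_{i,n}\ge nr-O(\sqrt n)$. Hence there is an integer $n_\alpha\le A/r+O(\sqrt A)$ such that $n\ge i$ and $c_nc_ie^{L_{i,n}}\ge1/\alpha$ for all these $i$ and all $n\ge n_\alpha$.

For $P\in\mathcal P_1$ and $n\ge n_\alpha$, the event $|U_n(H)-H(P)|\le\varepsilon/2$ thus forces $\tau_\alpha\le n$. Hoeffding's inequality for U-statistics gives

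$$\mathbb E_P[\tau_\alpha]\le n_\alpha+\sum_{n\ge n_\alpha}2\,(\#H)\,e^{-\lfloor n/k\rfloor\varepsilon^2/2}\le\frac Ar+O(\sqrt A),$$

uniformly over $P\in\mathcal P_1$. Let $r\uparrow\Gamma_{\mathcal H}(\mathcal P_1)$.

**Part (c).** The supremum defining $\Gamma(\mathcal P_1)$ is approached along a sequence of finite sets $H$. Apply (b) to their union, and combine it with (a). ∎

## Appendix D: Proofs of Theorem 2.5 and Corollary 2.6 (Closure of the Null)

### D.1 Proof of Theorem 2.5

**Every $\nu\in\overline{\mathcal P}_0$ satisfies $\mathrm{KL}(P\|\nu)\ge\Gamma(P)$.** Fix $0<r<\Gamma(P)$. Choose $H$ and $\varepsilon\in(0,1]$ such that $\gamma^*(R)\ge r$ whenever $|H(R)-H(P)|\le2\varepsilon$. Let $B_n=\{|U_n(H)-H(P)|\le\varepsilon\}$, so that $P^{\otimes n}(B_n)\to1$.

Proposition 2.1 gives $Q^{\otimes n}(B_n)\le e^{-nr+O(\sqrt n)}$ uniformly over $Q\in\mathcal P_0$. By monotonicity and continuity, the same bound holds for $\nu$. Fact A.2, applied with $f=nr\mathbf 1_{B_n}$, yields

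$$n\,\mathrm{KL}(P\|\nu)\ge nr\,P^{\otimes n}(B_n)-\log\bigl(1+e^{O(\sqrt n)}\bigr).$$

Divide by $n$ and let $n\to\infty$.

**Some $\nu\in\overline{\mathcal P}_0$ satisfies $\mathrm{KL}(P\|\nu)\le\Gamma(P)$.** We may assume that $\Gamma(P)<\infty$. There is a net $(R_i,Q_i)$ with $Q_i\in\mathcal P_0$ and $\mathrm{KL}(R_i\|Q_i)<\infty$, such that $R_i\to P$ and $\limsup_i\mathrm{KL}(R_i\|Q_i)\le\Gamma(P)$. All limits in $i$ below are taken along one ultrafilter refining this net.

For an integer $M\ge1$, let $\nu_{i,M}=Q_i\wedge MR_i$ be the minimum of the two measures. With $\ell_i=dR_i/dQ_i$,

$$\mathrm{KL}(R_i\|\nu_{i,M})=R_i\log\max(\ell_i,1/M)\le R_i\log\ell_i+R_i\frac1{M\ell_i}\le\mathrm{KL}(R_i\|Q_i)+\frac1M.\tag{6}$$

For each $k$, the set function $B\mapsto\lim_i\nu_{i,M}^{\otimes k}(B)$ is finitely additive. It is bounded by $M^kP^{\otimes k}(B)$, because $R_i\to P$ in the polynomial topology. It is therefore countably additive.

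Call this measure $\nu_M$ when $k=1$. For general $k$ it agrees with $\nu_M^{\otimes k}$ on rectangles, and hence everywhere. Thus $\nu_{i,M}\to\nu_M$ in the polynomial topology, and $\nu_M\in\overline{\mathcal P}_0$.

For bounded $f$, Fact A.2 and (6) give

$$R_if-\log\nu_{i,M}e^f\le\mathrm{KL}(R_i\|Q_i)+1/M.$$

Pass to the limit in $i$, and then take the supremum over $f$. This gives $\mathrm{KL}(P\|\nu_M)\le\Gamma(P)+1/M$.

The measures $\nu_M$ increase with $M$ and have mass at most one. They converge in total variation to a measure $\nu$, which lies in $\overline{\mathcal P}_0$. Since $\nu\ge\nu_M$ for every $M$, we have $\mathrm{KL}(P\|\nu)\le\Gamma(P)$. ∎

### D.2 Proof of Corollary 2.6

For the upper bound, draw the source independently at each step from a strictly positive vector $w$. The observations are then i.i.d. with law $\sum_aw_a\delta_a\otimes\mu_a$.

Rescaling the components by positive constants preserves both the order on measures and polynomial convergence. The closure of the resulting null is therefore $\{\sum_aw_a\delta_a\otimes\nu_a:\nu\in\overline\Lambda\}$. By Theorems 2.3 and 2.5, the constant $\inf_{\nu\in\overline\Lambda}\sum_aw_a\mathrm{KL}(\mu_a\|\nu_a)$ is attainable. Strictly positive vectors suffice to approach $D$, since mixing $w$ with a fraction $\delta$ of the uniform vector retains at least a fraction $1-\delta$ of its value.

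For the lower bound, fix a level-$\alpha$ test with $\mathbb E_\mu[\tau]<\infty$. Let $\phi_n(\lambda)$ be its probability of rejecting by time $n$. This is a finite sum of integrals of bounded nonnegative functions against products of the $\lambda_a$. The same expression is monotone and continuous on tuples of sub-probability measures. Hence $\phi_n\le\alpha$ on $\overline\Lambda$.

Given $\nu\in\overline\Lambda$, put the missing mass of each $\nu_a$ at a new point. Then $\phi_n(\nu)$ is the probability of rejecting by time $n$ without having seen that point. Apply Fact A.1 and let $n\to\infty$ to get

$$\sum_a\mathbb E_\mu[N_a(\tau)]\,\mathrm{KL}(\mu_a\|\nu_a)\ge A.$$

Taking $w_a=\mathbb E_\mu[N_a(\tau)]/\mathbb E_\mu[\tau]$ shows that $D\,\mathbb E_\mu[\tau]\ge A$. ∎

## Appendix E: Proof of Theorem 3.1 (Convex Nulls)

Write $d(P)=\sup_f\{Pf-\psi_0(f)\}$. Each map $R\mapsto Rf-\psi_0(f)$ is continuous and lies below $\gamma^*$. Hence $d(P)\le\Gamma(P)$.

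For the converse, fix a finite $r>d(P)$, and let $C=\{R:\gamma^*(R)<r\}$. This set is convex, because $\mathcal P_0$ is convex and relative entropy is jointly convex. It suffices to show that $P$ lies in the polynomial closure of $C$.

**Step 1: kernels of degree one.** Let $\Pi$ be a finite measurable partition, and write $Q_\Pi$ for the vector of cell probabilities of $Q$. The closure of $\{Q_\Pi:Q\in\mathcal P_0\}$ is compact and convex. By Fact A.2 and Sion's minimax theorem, the minimum of $\mathrm{KL}(P_\Pi\|\cdot)$ over this closure is at most $d(P)$.

The map $\mathrm{KL}(P_\Pi\|\cdot)$ is continuous into $[0,\infty]$. So some $Q\in\mathcal P_0$ has $\mathrm{KL}(P_\Pi\|Q_\Pi)<r$. Define

$$R=\sum_{B\in\Pi:\,P(B)>0}P(B)\,Q(\cdot\mid B).$$

Then $R_\Pi=P_\Pi$ and $\mathrm{KL}(R\|Q)=\mathrm{KL}(P_\Pi\|Q_\Pi)<r$.

Given finitely many bounded measurable functions and $\eta>0$, choose $\Pi$ so that each function varies by at most $\eta$ on each cell. We obtain $R\in C$ whose integrals of these functions are within $\eta$ of those of $P$.

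**Step 2: kernels of any degree.** Let $H$ be a finite set of kernels, which we may take symmetric and of a common degree $k$. Write $h(R_1,\ldots,R_k)$ for the integral of $h$ against the product measure.

Choose $R_1,\ldots,R_N\in C$ one after another, so that

$$\bigl|h(R_{i_1},\ldots,R_{i_l},R_j,P,\ldots,P)-h(R_{i_1},\ldots,R_{i_l},P,P,\ldots,P)\bigr|\le\eta$$

for all $h\in H$, $0\le l<k$ and $i_1<\cdots<i_l<j$. At stage $j$, these are finitely many conditions on integrals of bounded functions against $R_j$. Step 1 shows that they can be met.

Telescoping gives $|h(R_{i_1},\ldots,R_{i_k})-h(P)|\le k\eta$ for distinct indices. At most a fraction $k^2/N$ of all index tuples contain a repetition. The average $\bar R=N^{-1}\sum_jR_j$ lies in $C$ and therefore satisfies

$$|H(\bar R)-H(P)|\le k\eta+k^2/N.$$

The right side can be made arbitrarily small. Hence $\Gamma(P)\le r$. ∎

## Appendix F: Proof of Theorem 3.4 (Generative Nulls)

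After a semialgebraic diffeomorphism of the latent space, we may assume that $Z$ takes values in $(0,1)^s$. Its law $\lambda$ still has a density.

### F.1 Limits of definable families

**Lemma F.1.** Let $(g_j)$ be a sequence from a uniformly bounded definable family of maps $(0,1)^s\to\mathbb R^N$. There are a subsequence, a definable map $g$ and an open set $\Omega$ of full measure with the following property. Every point of $\Omega$ has a neighborhood on which the $g_j$ are eventually $C^1$ and converge to $g$ in $C^1$.

*Proof.* Rescale the graphs into a unit cube and apply Fact A.3(iv). This gives charts $(a_{j,i},b_{j,i})$, $i\le J$, with $b_{j,i}=g_j\circ a_{j,i}$ and uniformly bounded derivatives up to order two. The charts extend to $[0,1]^s$. By the Arzelà–Ascoli theorem, they converge in $C^1$ to maps $(a_i,b_i)$ along a subsequence. By compactness, the images of the $a_i$ cover $(0,1)^s$.

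Remove from $(0,1)^s$ the images under each $a_i$ of the boundary of the cube and of $\{\det Da_i=0\}$. These images are compact null sets. Call the remainder $\Omega$.

Each $z\in\Omega$ equals $a_i(u)$ for some $i$ and some interior point $u$ at which $Da_i(u)$ is invertible. By the inverse function theorem, the maps $a_{j,i}$ eventually have local inverses on a fixed neighborhood of $z$, and these converge in $C^1$. So $g_j=b_{j,i}\circ a_{j,i}^{-1}$ converges in $C^1$ there.

Let $g$ be the pointwise limit along a nonprincipal ultrafilter on the subsequence. Apply Fact A.3(iii) to the subgraph of each coordinate of $g_j$. Each coordinate of $g$ is the fiberwise supremum of the resulting definable set, so $g$ is definable. ∎

**Lemma F.2.** Let $V\subset\mathbb R^d$ be definable. Let $G_j:D_j\to V$, with $D_j\subset(0,1)^s$, be a sequence from a definable family of maps. Let $Q_j$ be the image of $\lambda|_{D_j}$ under $G_j$. For every finite Borel measure $P$ on $V$ and every $\delta>0$, there is a definable $S\subset V$ with $P(S)\le\delta$ such that $Q_j|_{V\setminus S}$ converges in total variation along a subsequence.

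*Proof.* We use induction on $e=\dim V$. The assertion is preserved by definable bijections. It is also preserved by finite disjoint unions, since we can restrict $G_j$ to the preimage of each piece. For a single point it says that a bounded sequence of masses has a convergent subsequence. By Fact A.3(i), we may thus assume that $V=(0,1)^e$ with $e\ge1$.

*Removing the lower-dimensional part of $P$.* Call a definable set *thin* if its dimension is less than $e$. Choose a thin $V'\subset V$ whose $P$-measure is within $\delta/3$ of the supremum over thin sets. Finite unions of thin sets are thin, so

$$P(B\setminus V')\le\delta/3\quad\text{for every thin }B\subset V.\tag{7}$$

The induction hypothesis handles $V'$ with tolerance $\delta/2$. It remains to treat $V\setminus V'$ with the same tolerance.

Put $D_j'=G_j^{-1}(V\setminus V')$. Apply Lemma F.1 to the maps $(\mathbf 1_{D'_j},G_j\mathbf 1_{D'_j})$, and call the limit $(\chi,G_\infty)$. Near each point of $\Omega$, the function $\chi$ is constant and $\mathbf 1_{D'_j}$ eventually equals it. The part of $\Omega$ where $\chi=0$ therefore contributes vanishing mass. Split the rest of $\Omega$ into the open set $\Omega_1$ where $DG_\infty$ has rank $e$, and the set $\Omega_2$ where its rank is smaller.

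*The part coming from $\Omega_1$ converges in total variation.* Near a point of $\Omega_1$, append $s-e$ latent coordinates to $G_\infty$ to obtain a local diffeomorphism $\Phi$. Appending the same coordinates to $G_j$ gives maps $\Phi_j$ that converge to $\Phi$ in $C^1$. On a small fixed ball, they are eventually diffeomorphisms onto their images.

Consider a continuous density with compact support in this ball. By the change of variables formula, the densities of its images under $\Phi_j$ converge pointwise on the image of the ball under $\Phi$. The total masses are equal, so Scheffé's lemma gives convergence in $L^1$. Projecting gives total variation convergence of its images under $G_j$. A partition of unity and $L^1$ approximation extend this to $\lambda|_{\Omega_1}$.

*The part coming from $\Omega_2$ concentrates near a thin set.* Let $C$ be the definable set of points near which $G_\infty$ is $C^1$ and at which its derivative has rank less than $e$. Then $\Omega_2\subset C$.

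The set $G_\infty(C)$ is thin. Otherwise, by Fact A.3(i), there would be a $C^1$ map $\sigma$ from an open subset of $\mathbb R^e$ into $C$ with $G_\infty\circ\sigma=\mathrm{id}$. The chain rule would then contradict the rank condition. The closure $B$ of $G_\infty(C)$ is also thin.

Put $S=\{x\in V\setminus V':\operatorname{dist}(x,B)<\eta\}$. By (7), $P(S)\le\delta/2$ for small $\eta>0$. For every $z\in\Omega_2$, the point $G_j(z)$ eventually lies in $S$. By dominated convergence, the mass that $\Omega_2$ sends outside $S$ tends to zero.

Hence $Q_j$ converges in total variation on $(V\setminus V')\setminus S$. This completes the induction. ∎

### F.2 The critics recover the envelope

Define

$$\Delta_j(P)=\inf_\theta\sup_{f\in\mathcal F_j}\{Pf-\log Q_\theta e^f\}.$$

**Lemma F.3.** For every $P$, we have $\sup_j\Delta_j(P)\ge\gamma_{\rm TV}(P)$.

*Proof.* For an integer $b\ge1$, let

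$$d_b(P\|Q)=\sup\{Pf-\log Qe^f:f\text{ measurable},\ |f|\le b\}.$$

We first show, by the clipping argument of Huber (1965), that

$$d_b(P\|Q)\ge\inf_R\{\mathrm{KL}(R\|Q)+b\|P-R\|_1\}.\tag{8}$$

Let $p$ and $q$ be densities with respect to $P+Q$. For $c>0$, clip $p$ to the interval $[ce^{-b}q,\,ce^bq]$. The integral of the result is continuous in $c$ and lies in $[ce^{-b},ce^b]$. For some $c$, the result is thus the density $\rho$ of a probability measure $R$.

Put $f=\log(\rho/(cq))$ where $q>0$, and $f=b$ elsewhere. Then $|f|\le b$ and $Rf-\log Qe^f=\mathrm{KL}(R\|Q)$. Moreover, $f=b$ where $p>\rho$, and $f=-b$ where $p<\rho$. So $Pf-Rf=b\|P-R\|_1$, which proves (8).

Now suppose that $\sup_j\Delta_j(P)<r<\infty$. Choose $Q_j\in\mathcal P_0$ with

$$Pf-\log Q_je^f<r\quad\text{for all }f\in\mathcal F_j.\tag{9}$$

Fix $b$ and $\delta>0$. Lemma F.2 gives a definable $S$ with $P(S)\le\delta$, and a subsequence along which $Q_j|_{S^c}$ converges in total variation to some $\nu$. For $|f|\le b$, put

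$$\Psi(f)=Pf-\log\bigl(\nu e^f+e^{-b}(1-\nu(\mathbb R^d))\bigr).$$

Since $e^f\ge e^{-b}$ on $S$, we have $\limsup_jd_b(P\|Q_j)\le\sup_{|f|\le b}\Psi(f)$ along the subsequence.

By approximation in $L^1(P+\nu)$, some step function $f$, built from finitely many boxes and with rational values in $[-b,b]$, comes within $\delta$ of this supremum. Let $f'$ equal $f$ outside $S$ and $-b$ on $S$. Then $f'$ is a critic, so it belongs to $\mathcal F_j$ for all large $j$. By (9),

$$r\ \ge\ \lim_j\{Pf'-\log Q_je^{f'}\}\ \ge\ \Psi(f)-2b\delta\ \ge\ \inf_{Q\in\mathcal P_0}d_b(P\|Q)-(2b+1)\delta.$$

Let $\delta\downarrow0$ and apply (8). This gives $r\ge\inf_R\{\gamma^*(R)+b\|P-R\|_1\}$. Since $\gamma^*\ge0$, the right side increases to $\gamma_{\rm TV}(P)$ as $b\to\infty$. ∎

### F.3 Validity and optimality

**Validity.** Suppose that the data have law $Q_\theta$. Then $Y^\theta$ is an i.i.d. sample of size $N=N_n$. Bound the minimum in $T_{j,n}$ by its value at the true $\theta$, and bound the maximum of the exponentials by their sum. This gives

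$$e^{nT_{j,n}}\le\sum_f\frac{\prod_{i\le n}e^{f(Y_i^\theta)}}{\bigl(N^{-1}\sum_{i\le N}e^{f(Y_i^\theta)}\bigr)^n},$$

where $f$ runs over the distinct restrictions of $\mathcal F_j$ to the pooled sample.

By exchangeability, averaging the right side over all permutations of the sample does not change its expectation. The averaging replaces each numerator by the mean of the products over all $n$-element subsets. By Maclaurin's inequality, that mean is at most the denominator.

Therefore $\mathbb E_{Q_\theta}[e^{nT_{j,n}}]\le(N+1)^{v_j}$, and so $\mathbb E_{Q_\theta}[\sup_nW_n]\le1$. Markov's inequality shows that $\tau_\alpha$ has level $\alpha$.

**Expected stopping time.** Fix $P$ and $0<r<\gamma_{\rm TV}(P)$. By Lemma F.3, some $j$ has $\Delta_j(P)>r$.

Both $\mathcal F_j$ and $\{e^{f(G(\theta,\cdot))}:f\in\mathcal F_j,\ \theta\in\Theta\}$ take values in fixed finite sets. Their level sets form VC classes, by Fact A.3(ii). The real observations change the pooled normalizer by $O(1/n)$, and this normalizer is bounded away from zero. The Vapnik–Chervonenkis inequality therefore gives constants $C,c>0$ such that

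$$\mathbb P_P(T_{j,n}\le r)\le Ce^{-cn}.$$

There is an integer $n_\alpha\le A/r+O(\log A)$ such that, for $n\ge n_\alpha$, the event $T_{j,n}>r$ forces $W_n\ge1/\alpha$. Summing the tail probabilities gives $\mathbb E_P[\tau_\alpha]\le n_\alpha+O(1)$. Letting $r\uparrow\gamma_{\rm TV}(P)$, we obtain

$$\limsup_{\alpha\downarrow0}\frac{\mathbb E_P[\tau_\alpha]}A\le\frac1{\gamma_{\rm TV}(P)}.$$

This bound holds trivially when $\gamma_{\rm TV}(P)=0$.

Finally, total variation convergence implies polynomial convergence, so $\Gamma(P)\le\gamma_{\rm TV}(P)$. Theorem 2.3(a) then gives

$$\frac{\mathbb E_P[\tau_\alpha]}A\ \ge\ \frac1{\Gamma(P)}\ \ge\ \frac1{\gamma_{\rm TV}(P)}.$$

The last two displays show that the limit exists and that $\Gamma(P)=\gamma_{\rm TV}(P)$. ∎
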